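# GLOBAL CONVERGENCE AND PERIODIC TRAPS OF THE NEWTON METHOD FOR AFFINE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how the undamped Newton method for recovering $x\in\mathbb C^n$ from the intensities $|a_j^*x+b|^2$ depends on the reference strength $\beta=|b|^2/\|x\|^2$. For $O(n\log n)$ Gaussian measurements there are two thresholds. When $\beta>2$, the method converges to $x$ from every point of $\mathbb C^n$, first at a dimension-free linear rate and then quadratically. When $\beta<1/2$, the method started at zero converges to a local maximizer. Between these values $x$ is the only critical point of the loss, but success and failure from zero alternate infinitely often as $\beta$ increases. For every $p\ge2$ there is an open interval of $\beta$ on which the iterates converge, with high probability, to an attracting cycle of period $p$. These intervals accumulate at $2$. For the re-sampled method, under both Gaussian and coded diffraction measurements, the known condition $\beta\ge52$ can be replaced by $\beta>2$, and the constant $2$ is optimal.

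*Key words and phrases.* affine phase retrieval, Newton method, global convergence, attracting cycle, leave-one-out.

## 1. INTRODUCTION

Affine phase retrieval [6] is the problem of recovering a signal $x\in\mathbb C^n$ from

$$y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m,$$

where the vectors $a_j\in\mathbb C^n$ and the reference $b\in\mathbb C$ are known. It models holography, where the unknown wave interferes with a known one. The reference removes the global phase ambiguity of ordinary phase retrieval. We normalize $\|x\|=1$, put $\beta=|b|^2>0$, and consider the loss

$$f(z)=\frac1{8m}\sum_{j=1}^m\big(|a_j^*z+b|^2-y_j\big)^2. \tag{1.1}$$

In paper [5], Gao proposed to minimize (1.1) by the Newton method started at zero, with fresh measurements in each step. Quadratic convergence is obtained there for $\beta\ge52$. For an initial point at distance $d$ from $x$, the analysis requires $\beta\ge26d(1+d)$, so no fixed reference covers all initial points.

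In paper [10], Huang and Xu proved that $f$ is strongly convex for $\beta\ge9/4$ and $O(n\log n)$ Gaussian measurements. They deduced that gradient descent, started in a bounded ball, reaches accuracy $\varepsilon$ in $O(n\log m\log(1/\varepsilon))$ steps. This does not settle the behavior of the undamped Newton method, which can oscillate on a strongly convex function of one variable [1].

For ordinary phase retrieval, the Gauss–Newton method has been analyzed with re-sampling [7] and without it [8, 9]. These results are local and rely on a spectral initialization. Periodic behavior has been found for gradient descent with large steps on orthogonal data [3].

**1.1. Targets and Motivations.** The conditions above suggest that a stronger reference always helps, and that a worse initial point needs a stronger reference. We ask whether either statement is true, and what the Newton method does when the reference is too weak.

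Our starting point is the following observation. For the expected loss, the Newton iterates from zero are $t_kx$, where

$$t_0=0,\qquad t_{k+1}=\frac{2t_k^3+\alpha}{3t_k^2+\alpha-1},\qquad \alpha=\frac\beta2. \tag{1.2}$$

This is the Newton method for the cubic $t^3+(\alpha-1)t-\alpha$, started at the free critical point of its Newton map. It is exactly the experiment in which Curry, Garnett and Sullivan [4] found attracting cycles; see also Hurley [11]. We show that such cycles also attract in the other $2n-1$ real directions, and that the algorithm run on one finite sample falls into them.

**1.2. Contributions.** Both statements turn out to be false. For $m\ge C(\beta)\,n\log n$ Gaussian measurements, used without re-sampling, we prove the following.

- If $\beta>2$, then on a single event of high probability every initial point $z_0$ gives accuracy $\varepsilon$ in $O(\log(m(1+\|z_0\|))+\log\log(1/\varepsilon))$ steps (Theorem 3.1).
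- If $1/2<\beta<2$, then $x$ is the only critical point of $f$, but recovery from zero is not monotone in $\beta$. It succeeds at $\beta=2/3$ and ends in a cycle of period two near $\beta=0.7222$. Every period occurs, and intervals of success and of failure accumulate at both $1/2$ and $2$ (Theorem 4.1).
- If $\beta<1/2$, the iterates from zero converge to a strict local maximizer (Theorem 4.1).

We also find the optimal constant for the re-sampled algorithm of [5], in both of its measurement models (Theorem 4.2).

**Remark 1.1.** The existence of attracting cycles for the scalar map (1.2) is classical. The idea of controlling cubic terms by the nonnegative quartic term comes from [10]. Leave-one-out arguments for phase retrieval appear in [13, 8], and uniform bounds over small sets of measurements appear in [9]. The main new tool is the relaxed Newton step of Section 3, which handles points where the Hessian is very far from its expectation.

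**1.3. Notations.** We assume $n\ge2$, and $x$ is fixed independently of the measurements. We regard $\mathbb C^n$ as a real Euclidean space with $u\cdot v=\operatorname{Re}(u^*v)$, and take derivatives in this sense. For a real-linear operator $S$ we write $S[u,v]=Su\cdot v$. We put $x^\perp=\{w:x^*w=0\}$. The constants $C,c$, and those in $O(\cdot)$, may depend on $\beta$ and on other fixed parameters, but never on $n$, $m$, $x$ or $z_0$. We set

$$\alpha=\beta/2,\qquad\mu=\alpha-1,\qquad\nu=\alpha-1/2.$$

**Definition 1.1** (Gaussian model). The $a_j$ are independent with law $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$.

**Definition 1.2** (Admissible CDPs model [2, 5]). The $m=nL$ vectors are $a_{l,k}=D_l\mathsf f_k$, where the $\mathsf f_k^*$ are the rows of the unnormalized Fourier matrix. The matrices $D_1,\dots,D_L$ are diagonal. Their entries are independent copies of a symmetric variable $d$ with $|d|\le\sqrt6$, $\mathbb Ed^2=0$, $\mathbb E|d|^2=1$ and $\mathbb E|d|^4=2$.

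The Gaussian model is assumed unless we say otherwise.

**1.4. Organization.** Section 2 describes the iteration and its expected version. Section 3 proves global convergence for $\beta>2$. Section 4 treats the iteration from zero. The concentration estimates are proved in the appendix.

## 2. THE ALGORITHM AND ITS EXPECTED DYNAMICS

**2.1. Newton iteration.** The algorithm is

$$z_{k+1}=N(z_k),\qquad N(z)=z-(\nabla^2f(z))^{-1}\nabla f(z). \tag{2.1}$$

The Newton step is unchanged by rescaling $f$ or by passing to Wirtinger coordinates, so this is the iteration of [5]. With $w_j=a_j^*z+b$,

$$\nabla f(z)=\frac1{2m}\sum_j(|w_j|^2-y_j)w_ja_j,$$

$$\nabla^2f(z)[v,v]=\frac1{2m}\sum_j\Big((|w_j|^2-y_j)|a_j^*v|^2+2\big(\operatorname{Re}\overline{w_j}\,a_j^*v\big)^2\Big).$$

We expand around a base point $o\in\{0,x\}$:

$$\begin{aligned}\nabla^2f(o+h)&=\nabla^2f(o)+\widehat T_o(h)+\widehat B(h),\\ \nabla f(o+h)&=\nabla f(o)+\nabla^2f(o)h+\tfrac12\widehat T_o(h)h+\tfrac13\widehat B(h)h.\end{aligned} \tag{2.2}$$

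Here $\widehat T_o(h)$ is a symmetric operator depending linearly on $h$, and

$$\widehat B(h)[v,v]=\frac1{2m}\sum_j\Big(|a_j^*h|^2|a_j^*v|^2+2\big(\operatorname{Re}\overline{a_j^*h}\,a_j^*v\big)^2\Big).$$

For $z=o+h$ and $v=N(z)-o-\frac23h$, the expansions give

$$\nabla^2f(z)\,v=-\nabla f(o)-\tfrac23\nabla^2f(o)h-\tfrac16\widehat T_o(h)h. \tag{2.3}$$

The factor $2/3$ is chosen so that $\widehat B$ cancels on the right. For $o=x$ we have $\nabla f(x)=0$, and also

$$\nabla^2f(z)\,(N(z)-x)=\tfrac12\widehat T_x(h)h+\tfrac23\widehat B(h)h. \tag{2.4}$$

**2.2. The expected iteration.** Let $F=\mathbb Ef$. Terms of odd degree in $a_j$ have mean zero, and $\mathbb E|a_j^*z|^2|a_j^*x|^2=\|z\|^2+|x^*z|^2$. Hence, in both models,

$$4F(z)=\|z\|^4+1-\|z\|^2-|x^*z|^2+\beta\|z-x\|^2.$$

Let $M$ act as $\mu$ on $\mathbb Cx$ and as $\nu$ on $x^\perp$. Then

$$\nabla F(z)=\|z\|^2z+Mz-\alpha x,\qquad\nabla^2F(z)=M+B(z),$$

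where $B(z)v=\mathbb E\widehat B(z)v=\|z\|^2v+2(z\cdot v)z$. The means $T_o=\mathbb E\widehat T_o$ satisfy $T_0=0$ and $\|T_x(h)\|\le6\|h\|$.

For real $t$ we have $\nabla F(tx)=q(t)x$, with

$$q(t)=t^3+\mu t-\alpha=(t-1)(t^2+t+\alpha).$$

So the Newton map of $F$ sends $tx$ to $\phi(t)x$, where $\phi=t-q/q'$ is the map in (1.2). We will use

$$\phi'(t)=\frac{6t\,q(t)}{q'(t)^2},\qquad\phi(t)-1=\frac{(t-1)^2(2t+1)}{3t^2+\mu},\qquad\phi(t)-\frac23t=\frac{\alpha-\frac23\mu t}{3t^2+\mu}. \tag{2.5}$$

Let $H(t)=\nabla^2F(tx)$, and let $J(t)$ be the derivative of the Newton map of $F$ at $tx$. Both are diagonal with respect to $\mathbb Rx\oplus\mathbb R(ix)\oplus x^\perp$:

$$\begin{aligned}H(t)&=\operatorname{diag}(3t^2+\mu,\ t^2+\mu,\ t^2+\nu),\\ J(t)&=2t\,(t-\phi(t))\,H(t)^{-1}\operatorname{diag}(3,1,1).\end{aligned} \tag{2.6}$$

Thus, wherever $H$ is invertible, $J$ vanishes at fixed points of $\phi$ and at $t=0$. This is why a cycle through zero attracts in all directions.

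## 3. GLOBAL CONVERGENCE PROPERTY OF THE NEWTON METHOD

For $0<\epsilon<1/2$, let $\mathcal E_\epsilon$ be the event that the following hold for $o\in\{0,x\}$, all $h,v\in\mathbb C^n$ and all $u\in\mathbb Cx$. Here $C_0$ is an absolute constant.

- **(E1)** $\|\nabla f(o)-\nabla F(o)\|\le\epsilon$ and $\|\nabla^2f(o)-\nabla^2F(o)\|\le\epsilon$.
- **(E2)** $(1-\epsilon)B(h)\preceq\widehat B(h)\preceq C_0m\|h\|^2I$ and $\widehat B(h)[u,u]\le(1+\epsilon)B(h)[u,u]$.
- **(E3)** $\|(\widehat T_o(h)-T_o(h))v\|\le\epsilon\,\widehat B(h)[v,v]^{1/2}$.

By Lemma 6.2, this event has probability at least $1-2m^{-3}$ when $m\ge C(\epsilon,\beta)\,n\log n$.

The excess

$$P(z)=\widehat B(z)-(1-\epsilon)B(z)\succeq0$$

need not be small. At $z=a_1/\|a_1\|$ it can have norm of order $n^2/m$. However, (E2) and the Cauchy–Schwarz inequality for $P(z)$ give

$$|P(z)[v,u]|\le\sqrt{6\epsilon}\,\|z\|\,\|u\|\,\widehat B(z)[v,v]^{1/2}\qquad(u\in\mathbb Cx). \tag{3.1}$$

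The next definition retains only the sign of the excess and its smallness on $\mathbb Cx$.

**Definition 3.1.** Put $e(z,z')=-\nabla F(z)-\nabla^2F(z)(z'-z)$. The pair $(z,z')$ is an *$\eta$-relaxed step* if

$$|x^*e(z,z')|\le\eta,\qquad e(z,z')\cdot\big(z'-\tfrac23z\big)\ge-\eta.$$

**3.1. Three crucial Lemmas.** We first treat a ball of dimension-free radius around $x$. Write $\|v\|_x^2=\nabla^2f(x)[v,v]$. Since $\nabla^2F(x)\succeq\alpha I$, this norm is uniformly equivalent to $\|\cdot\|$ on $\mathcal E_\epsilon$ for small $\epsilon$.

**Lemma 3.1.** Let $\beta>0$ and $2/3<\theta<1$. There is $\delta>0$ such that on $\mathcal E_\epsilon$ with $\epsilon\le\delta$, every $z$ with $\|z-x\|\le\delta$ satisfies $\nabla^2f(z)\succ0$ and

$$\|N(z)-x\|_x\le\theta\|z-x\|_x,\qquad\|N(z)-x\|\le C\sqrt m\,\|z-x\|^2.$$

*Proof.* Put $h=z-x$ and $[u]^2=\|u\|_x^2+\widehat B(h)[u,u]$. By (E3), $\|\widehat T_x(h)u\|\le C\delta[u]$, where $C$ does not depend on $\delta$. Hence $\nabla^2f(z)[u,u]\ge(1-C\delta)[u]^2$.

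Take $o=x$ in (2.3) and pair it with $v$. By the symmetry of $\widehat T_x(h)$,

$$(1-C\delta)[v]^2\le-\tfrac23\nabla^2f(x)[h,v]+C\delta\|h\|[v].$$

This gives first $[v]\le C\|h\|$ and then, on completing the square,

$$\|v+\tfrac13h\|_x^2\le(\tfrac19+C\delta)\|h\|_x^2.$$

Since $N(z)-x=(v+\frac13h)+\frac13h$, the first bound follows for small $\delta$.

By (2.4), (E2) and (E3), $\|N(z)-x\|\le C\sqrt m\|h\|^2+Cm\|h\|^3$. This proves the second bound when $\|h\|\le m^{-1/2}$. For larger $h$ it follows from the first. ∎

**Lemma 3.2.** Let $\beta>2$. There are constants $K_0$ and $C$, depending only on $\beta$, such that the following holds on $\mathcal E_\epsilon$ for all small $\epsilon$. For every $z\in\mathbb C^n$,

$$\nabla^2f(z)\succ0,\qquad\|N(z)-\tfrac23z\|\le K_0.$$

If $\|z\|\le3K_0+1$, then $(z,N(z))$ is a $C\sqrt\epsilon$-relaxed step.

*Proof.* Here $\mu>0$. Put

$$[u]^2=(M+\widehat B(z))[u,u]\ge(\mu+\tfrac12\|z\|^2)\|u\|^2.$$

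By (E3), $\|\widehat T_0(z)u\|\le\epsilon[u]$. Together with (E1), this gives $\nabla^2f(z)[u,u]\ge\frac12[u]^2$. Pairing (2.3), for $o=0$, with $v=N(z)-\frac23z$ yields

$$\tfrac12[v]^2\le C(1+\|z\|)\|v\|+\epsilon\|z\|[v].$$

Hence $[v]\le C(1+\|z\|)$, and therefore $\|v\|\le K_0$.

Now let $\|z\|\le3K_0+1$, so that $[v]\le C$. Pairing (2.3) with an arbitrary $u$ gives

$$(M+\widehat B(z))[v,u]=(\alpha x-\tfrac23Mz)\cdot u+O(\epsilon[u]).$$

On the other hand, $e:=e(z,N(z))=\alpha x-\frac23Mz-(M+B(z))v$. Thus

$$e\cdot u=P(z)[v,u]+O(\epsilon[u]).$$

Taking $u=v$ gives $e\cdot v\ge-C\epsilon$. For a unit vector $u\in\mathbb Cx$ we have $[u]\le C$ by (E2), and (3.1) gives $|e\cdot u|\le C\sqrt\epsilon$. ∎

The third lemma is deterministic. It shows that no choice of the excess can prevent convergence.

**Lemma 3.3.** Let $\beta>2$ and $K,\delta>0$. There are $\eta>0$ and $k_0$, independent of $n$, with the following property. If $z_0,\dots,z_{k_0}$ have norm at most $K$ and all consecutive pairs are $\eta$-relaxed steps, then $\|z_k-x\|\le\delta$ for some $k\le k_0$.

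*Proof.* It suffices to prove that, in a complex Hilbert space, every bounded infinite sequence of $0$-relaxed steps converges to $x$. Indeed, suppose the lemma fails for $\eta=1/i$ and $k_0=i$, for every $i$. Embed each counterexample isometrically in $\ell^2$, so that $x$ is the first basis vector and $z_k$ lies in the span of the first $k+2$ basis vectors. A diagonal subsequence gives a bounded infinite sequence of $0$-relaxed steps that stays at distance at least $\delta$ from $x$.

So consider a $0$-relaxed step $(z,z')$ of such a bounded sequence. Write $z=(t+is)x+w$ with $w\in x^\perp$, and put $r=\|w\|$ and $\rho=\|z\|^2$. Primes refer to $z'$. Set

$$\lambda=2(\rho-z\cdot z'),\qquad\tau=\frac\alpha{\rho+\mu},\qquad\sigma=\frac\lambda{\rho+\mu},\qquad\kappa=\frac\lambda{\rho+\nu}.$$

Then $e(z,z')=\alpha x+\lambda z-(\rho I+M)z'$, so the definition reads

$$t'=\tau+\sigma t,\qquad s'=\sigma s,\qquad(w'-\kappa w)\cdot(w'-\tfrac23w)\le0. \tag{3.2}$$

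Thus $w'$ lies in the ball that has the segment from $\kappa w$ to $\frac23w$ as a diameter. Consequently

$$r'\le\max(|\kappa|,\tfrac23)\,r,\qquad\min(\kappa,\tfrac23)\,r^2\le w\cdot w'\le\max(\kappa,\tfrac23)\,r^2. \tag{3.3}$$

We also have

$$\rho-\tfrac\lambda2=z\cdot z'=tt'+\sigma s^2+w\cdot w'=\tau t+\sigma(t^2+s^2)+w\cdot w'. \tag{3.4}$$

*Step 1: the sequence reaches the half-space $t\ge0$.* Suppose $t<0$ and $t'<0$. Then $\lambda|t|>\alpha>1$. If $\sigma\le1$, then $t'\ge t+\tau$.

If $\sigma>1$, then $z\cdot z'\ge0$ by (3.3) and (3.4), so $\lambda\le2\rho$. Hence $2\rho^{3/2}>1$, which gives $\rho>1/2$ and $\kappa\ge1/2$. Now (3.4) yields $\lambda\le2t^2-2tt'+r^2$. Inserting this in $(\rho+\mu)t'=\alpha+\lambda t$, we obtain

$$(\rho+\mu+2t^2)\,t'\ge\alpha+(2t^2+r^2)\,t\ge\alpha+(\rho+\mu+2t^2)\,t.$$

In both cases $t'\ge t+\alpha/(3\rho+\mu)$. A bounded sequence therefore cannot remain in $t<0$.

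*Step 2: if $t\ge0$, then $t'>0$ and $\rho'\ge2/3$.* Write $\ell=\|z\|$ and $\ell'=\|z'\|$.

Suppose first that $\lambda<0$. Then $\rho<z\cdot z'\le tt'+\frac23r^2$, so $t'>0$. By the arithmetic–geometric mean inequality,

$$1+\mu=(\rho+\mu)t'+|\lambda|t\le(\ell^2+\mu)\ell'+2(\ell\ell'-\ell^2)\ell\le\ell'^3+\mu\ell'.$$

Hence $\ell'\ge1$.

Suppose next that $\lambda\ge0$. Then $t'\ge\tau>0$ and $0\le\kappa\le\sigma$. By (3.3) and (3.4), $\rho-\lambda/2\ge\min(\kappa,\frac23)\rho$. If $\kappa\ge2/3$, this gives $\lambda\le2\rho/3$ and so $\kappa<2/3$, a contradiction. Therefore

$$\kappa<\frac23,\qquad\lambda\le\frac{2\rho(\rho+\nu)}{3\rho+\nu},\qquad\rho'\ge\tau^2+\kappa^2\rho. \tag{3.5}$$

The last inequality uses (3.2) and $r'\ge\kappa r$, which follows from (3.3).

If $\rho\le1$, then $\tau\ge1$ and we are done. We are also done if $\ell'>5/6$. In the remaining case, $\lambda\ge2\ell(\ell-\frac56)$ and $\rho+\nu\le\frac32(\rho+\mu)$, so

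$$\kappa\ell\ge\frac43\cdot\frac{\ell^2(\ell-\frac56)}{\rho+\mu}\ge\frac32\cdot\frac{\ell^2-1}{\rho+\mu}=\frac32(1-\tau)>0.$$

The middle inequality is $12\ell^3+12\ell^3+27\ge47\ell^2$. It follows from the arithmetic–geometric mean inequality, because $27\cdot3888>47^3$. By (3.5),

$$\rho'\ge\tau^2+\tfrac94(1-\tau)^2\ge\tfrac9{13}>\tfrac23.$$

*Step 3: if $t\ge0$ and $\rho\ge2/3$, then $|\kappa|\le|\sigma|\le14/15$.* When $\lambda\ge0$, the bound (3.5) gives

$$\sigma\le\frac{2\rho}{3\rho+\nu}\cdot\frac{\rho+\nu}{\rho+\mu}\le\frac{2\rho+1}{3\rho+\frac12}\le\frac{14}{15}.$$

If $\sigma<-2/3$, then (3.3) and (3.4) give

$$\tau t>\tfrac43\rho+\tfrac23(t^2+s^2)-\tfrac23r^2\ge\tfrac23\rho+\tfrac43t^2\ge\tfrac49+\tfrac43t^2>\tfrac32t.$$

This is impossible, since $\tau\le3/2$.

*Step 4: convergence.* In this step $t_k,s_k,r_k$ denote the coordinates of $z_k$. By Steps 1–3, (3.2) and (3.3), we have $s_k\to0$, $r_k\to0$ and $\liminf t_k\ge\sqrt{2/3}>3/4$. It follows that $\lambda=2t_k(t_k-t_{k+1})+o(1)$, and so $t_{k+1}=\phi(t_k)+o(1)$. For $t\ge3/4$ we have $|t-1|(2t+1)\le2t^2$, and (2.5) gives $|\phi(t)-1|\le\frac23|t-1|$. Hence $t_k\to1$. ∎

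**3.2. The main Theorem.**

**Theorem 3.1.** Let $\beta>2$ and $2/3<\theta<1$. There is $C=C(\beta,\theta)$ such that, when $m\ge Cn\log n$, the following holds with probability at least $1-m^{-2}$. For every $z_0\in\mathbb C^n$ the iteration (2.1) is well defined, and for all $k\ge0$,

$$\|z_k-x\|\le C\theta^k\|z_0-x\|,\qquad\|z_{k+1}-x\|\le C\sqrt m\,\|z_k-x\|^2.$$

*Proof.* By Lemma 3.1 and the equivalence of norms, there is $\delta'>0$ such that the first bound holds whenever $\|z_0-x\|\le\delta'$. Take $\eta$ and $k_0$ from Lemma 3.3 with $K=3K_0+1$ and $\delta'$. Work on $\mathcal E_\epsilon$, with $\epsilon$ so small that Lemma 3.1 applies and the steps in Lemma 3.2 are $\eta$-relaxed.

Let $\|z_0-x\|>\delta'$. Lemma 3.2 gives $\|z_k\|\le(2/3)^k\|z_0\|+3K_0$. Let $k_1\ge0$ be the first index with $(2/3)^{k_1}\|z_0\|\le1$. Then $\|z_k\|\le K$ for $k\ge k_1$. By Lemma 3.3, $\|z_{k_2}-x\|\le\delta'$ for some $k_2\le k_1+k_0$.

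For $k\le k_2$ we have $(2/3)^k(1+\|z_0\|)\ge(2/3)^{k_0+1}$. Hence

$$\|z_k-x\|\le(2/3)^k\|z_0\|+K\le C(2/3)^k(1+\|z_0\|)\le C(2/3)^k\|z_0-x\|.$$

The local bound applies from $k_2$ on, which proves the first assertion. The second is Lemma 3.1 when $\|z_k-x\|\le\delta$. Otherwise it follows from the first assertion, applied to one step from $z_k$. ∎

**Remark 3.1.** The rate, the threshold and the sampling order are all optimal.

(i) Since $N(z)=\frac23z+O(1)$, letting $\|z_0\|\to\infty$ rules out every $\theta<2/3$.

(ii) If $\beta<2$, then (E1) gives $\nabla^2f(0)[x,x]<0$, while $\nabla^2f(x)\succeq0$. So the Hessian is singular somewhere on the segment $[0,x]$, and $N$ is undefined there.

(iii) The same happens with probability tending to one if $\beta$ is fixed, $n\to\infty$ and $m=o(n\log n)$; compare [12]. For $m<2n$ the matrix $\nabla^2f(x)$ has rank at most $m$ and is singular. Otherwise let $y_l$ be the largest observation and $v=a_l/\|a_l\|$. With probability tending to one, $y_l\ge\frac12\log m$, $\|a_l\|^2\ge n/2$ and $\sum_j|a_j^*v|^2\le Cm$. Then

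$$\nabla^2f(0)[v,v]\le\frac1{2m}\sum_j(3\beta-y_j)|a_j^*v|^2\le C-\frac{n\log m}{8m}<0.$$

## 4. THE NEWTON METHOD STARTING FROM ZERO

From now on $z_0=0$, and $t_k$ is the scalar sequence (1.2).

**Definition 4.1.** We call $\beta$ *stable of period $p$* if

1. the sequence $t_k$ converges to a cycle of $\phi$ of exact period $p$;
2. $H(t)$ is invertible on the closure of $\{t_k\}$;
3. the product of $J(t)$ over the cycle has norm less than one.

By (2.6), this property does not depend on $n$ or $x$. It is also open in $\beta$. Indeed, an attracting cycle and a small trapping neighborhood persist under perturbation, and the orbit enters that neighborhood after finitely many steps. The fixed point $1$ does not move with $\beta$, so being stable with limit $1$ is open as well.

**4.1. Three Lemmas.**

**Lemma 4.1.** (a) Every $\beta>2$ is stable with limit $1$. Every $\beta<1/2$ is stable with limit $t_+=(-1+\sqrt{1-2\beta})/2$, and $H(t_+)\prec0$.

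(b) There are numbers $\frac23=\beta_2'<\beta_2<\beta_3'<\beta_3<\dots<2$ and absolute constants $c,C$ with

$$c\,(2/3)^p\le2-\beta_p\le C\,(2/3)^p,$$

such that $\beta_p$ is stable of period $p$, and every $\beta\ne\beta_p'$ close enough to $\beta_p'$ is stable with limit $1$.

(c) Stable parameters with limit $1$, and stable parameters of period at least two, both accumulate at $1/2$ from above.

*Proof.* (a) If $\alpha>1$, then $t_1=\alpha/\mu>1$. For $t>1$ we have $1\le\phi(t)<t$, so $t_k\to1$. Moreover $H\succ0$ everywhere and $J(1)=0$.

Let $\alpha\le1/4$. On $(t_+,0]$ both $q$ and $q'$ are negative. Thus $\phi(t)<t$ there, $\phi$ is increasing by (2.5), and $\phi(t)\to t_+$ as $t\downarrow t_+$. So $t_k$ stays in $(t_+,0]$ and decreases to $t_+$. If $\alpha<1/4$, then $t_+>-1/2$, and (2.6) gives $H\prec0$ on $[t_+,0]$ and $J(t_+)=0$.

For the rest of the proof, $1/4<\alpha<1$. Then $q<0$ on $(-\infty,1)$, and $\phi$ has poles at $\pm\omega$, where $\omega=\sqrt{(1-\alpha)/3}<1/2$. By (2.5), $\phi$ is an increasing bijection from $(-\infty,-\omega)$ onto $\mathbb R$. Let $\psi$ be its inverse. It is jointly continuous in $\alpha$ and its argument, and $\psi(0)=-(\alpha/2)^{1/3}$.

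We first note that if $t_p=1$ at some parameter, then all other nearby parameters are stable with limit $1$. For these parameters, $t_k$ stays close to $1$ when $k\ge p$ and converges to $1$. For $k<p$, the rational functions $t_k^2+\mu$ and $t_k^2+\nu$ of $\alpha$ are not identically zero, because $1-\alpha$ and $\frac12-\alpha$ are not squares of rational functions. Their zeros are therefore isolated.

(b) As $\alpha\uparrow1$, we have $t_1=-\alpha/(1-\alpha)\to-\infty$. For each $i$, the iterates $\psi^i(0)$ and $\psi^i(1)$ stay bounded, since $\phi(t)\le\frac23t+\frac12$ for $t\le-1$. Also

$$\psi^p(1)<\psi^{p-1}(0)<\psi^{p-1}(1).$$

At $\alpha=1/3$ the orbit is $0,-\frac12,1$, so $t_1=\psi(1)$. Repeated use of the intermediate value theorem gives $\frac13=\alpha_2'<\alpha_2<\alpha_3'<\dots<1$ such that

$$t_1=\psi^{p-1}(1)\ \text{ at }\alpha_p',\qquad t_1=\psi^{p-1}(0)\ \text{ at }\alpha_p.$$

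Put $\beta_p'=2\alpha_p'$ and $\beta_p=2\alpha_p$. At $\alpha_p'$ we have $t_p=1$, which is the case treated above.

At $\alpha_p$ we have $t_1<\dots<t_{p-1}=\psi(0)<t_p=0$, so zero has exact period $p$. For $t_1\le t\le\psi(0)$, the last fraction in (2.5) has numerator in $[\alpha/3,\alpha]$ and denominator at least $3\cdot6^{-2/3}-\frac23>\frac15$. Hence $0<\phi(t)-\frac23t\le5$, and

$$(2/3)^{p-2}|t_1|-15\le|t_{p-1}|\le(2/3)^{p-2}|t_1|.$$

Since $\frac12<|t_{p-1}|<1$ and $|t_1|=\alpha_p/(1-\alpha_p)$, the bounds on $2-\beta_p$ follow.

As $J(0)=0$, it remains to check that $H$ is invertible on the cycle. At zero we need $\alpha_p\ne1/2$. This holds because for $\alpha=1/2$ the orbit $0,-1,-\frac35,\frac{17}{145}$ has a positive term. The other points of the cycle lie below $-1/2$, where $3t^2+\mu>0$ and $t^2+\nu>0$.

To exclude $t_k^2+\mu=0$, put $\xi_k=-t_k/\sqrt{1-\alpha}$ and $\gamma=\xi_1$. Then

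$$\xi_{k+1}=\frac{2\xi_k^3-\gamma}{3\xi_k^2-1},\qquad\gamma=\xi_1>\dots>\xi_{p-1}=(\gamma/2)^{1/3}>\xi_p=0.$$

If $\xi_k=1$, then $\gamma\ge1$ and $\xi_{k+1}=1-\gamma/2<\xi_{p-1}$. This forces $\xi_{k+1}=0$ and $\gamma=2$. But then $\xi_1=2$, $\xi_2=14/11$ and $\xi_3<1$, so no term equals $1$.

(c) At $\alpha=1/4$ all $t_k$ with $k\ge1$ lie in $(-\omega,0)$, by the proof of (a). Let $[\frac14,\zeta_k)$ be the maximal interval of $\alpha$ on which $t_1,\dots,t_k\in(-\omega,0)$. Then $\zeta_1<1/3$, and $t_1=-\omega$ at $\zeta_1$.

For fixed $\alpha>1/4$, the decrement $t-\phi(t)=q/q'$ is bounded below by a positive constant on $(-\omega,0]$, and tends to infinity at $-\omega$. The first fact shows that $\zeta_k\to1/4$. The second shows by induction that $t_{k+1}\to-\infty$ as $\alpha\uparrow\zeta_k$, that $\zeta_{k+1}<\zeta_k$, and that $t_{k+1}=-\omega$ at $\zeta_{k+1}$. Therefore $(\zeta_{k+1},\zeta_k)$ contains a parameter with $t_{k+1}=\psi(1)$ and a parameter with $t_{k+1}=\psi(0)$.

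The first has stable parameters with limit $1$ arbitrarily close to it. At the second, zero lies on a cycle contained in $[\psi(0),0]\subset[-0.56,0]$. The cycle avoids the poles, and $t^2+\mu<0$ on it. If one of its points satisfied $t^2+\nu=0$, then $t\le-1/\sqrt6$ and

$$\phi(t)=t-\frac{1-t}{1-2t}<-0.9,$$

which is impossible. So this parameter is stable. ∎

**Lemma 4.2.** Let $\beta>1/2$. On $\mathcal E_\epsilon$ with $\epsilon$ small, $x$ is the only critical point of $f$.

*Proof.* Let $\nabla f(z)=0$ and $Y=\widehat B(z)[z,z]\ge\frac32\|z\|^4$. Pairing (2.2), for $o=0$, with $z$ gives

$$Y/3\le C(\|z\|+\|z\|^2)+\epsilon\|z\|\sqrt Y.$$

So $Y$ and $\|z\|$ are bounded by constants, and (2.2) becomes $\nabla F(z)=-\frac13P(z)z+O(\epsilon)$. By (3.1),

$$|x^*\nabla F(z)|\le C\sqrt\epsilon,\qquad z\cdot\nabla F(z)\le C\epsilon.$$

These conditions involve only the three bounded coordinates $t,s,r$ of Lemma 3.3. For $\epsilon=0$ they say that $(\rho+\mu)(t+is)=\alpha$ and $(\rho+\nu)r^2\le0$. Thus $s=0$ and $q(t)=-tr^2$. If $r>0$, then $\rho+\mu<0$, so $t<0$ and $q(t)>0$. This is false for $\alpha>1/4$. Hence $r=0$ and $t=1$.

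By compactness, for small $\epsilon$ all critical points lie in the ball of Lemma 3.1. There $f$ is strictly convex. ∎

The next lemma transfers a stable scalar orbit to the sample, for all time.

**Lemma 4.3.** Let $\beta$ be stable of period $p$, and let $\eta>0$ be small. When $m\ge C(\beta,\eta)\,n\log n$, the following holds with probability at least $1-2m^{-3}$. The iteration (2.1) from zero is well defined, and for all $k\ge0$,

$$\|z_k-t_kx\|\le\eta,\qquad\|\nabla^2f(z_k)-H(t_k)\|\le C(\beta)\,\eta.$$

Moreover, $z_k$ converges to an attracting cycle of $N$ of exact period $p$.

*Proof.* Write $H_k=H(t_k)$ and $J_k=J(t_k)$. By stability, the $H_k^{-1}$ are bounded, and for some $\vartheta<1$,

$$\|J_{k+i-1}\cdots J_k\|\le C\vartheta^i\qquad(k,i\ge0). \tag{4.1}$$

Grouping the factors into blocks of a fixed large length shows that a bound of this form survives a uniformly small perturbation of the $J_k$.

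*Step 1: truncation.* A Newton step solves $G(z,z')=0$, where

$$G(z,z')=\nabla f(z)+\nabla^2f(z)(z'-z)=\frac1m\sum_jg(a_j^*x,a_j^*z,a_j^*z')\,a_j.$$

Here $g:\mathbb C^3\to\mathbb C$ is a cubic polynomial in the real and imaginary parts of its arguments. Put $\overline G=\mathbb EG$, $K=2+\sup_k|t_k|$ and $R=20K\sqrt{\log m}$. With the cutoff $\chi$ of the appendix, let $g_R(w)=\chi(|w|/R)g(w)$. Then

$$|g_R(w)|\le C(1+\min(|w|,R))^3,\qquad\|Dg_R(w)\|\le C(1+\min(|w|,R))^2.$$

Define $G^{(0)}$ by replacing $g$ with $g_R$. For $1\le l\le m$, define $G^{(l)}$ by also omitting the term $j=l$. The omitted term has norm at most $CR^3\|a_l\|/m$, and its derivative has norm at most $CR^2\|a_l\|^2/m$.

Apply (6.4) to $G^{(0)}(z,z')\cdot v$ and to $DG^{(0)}(z,z')(h,h')\cdot v$, with the six vectors $x,z,z',h,h',v$. By (6.1) and the bound on $\|a_l\|$ in Lemma 6.1, the omitted terms are negligible. So with probability at least $1-m^{-3}$, for every $0\le l\le m$,

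$$\sup_{\|z\|,\|z'\|\le K}\Big(\|G^{(l)}-\overline G\|+\|DG^{(l)}-D\overline G\|\Big)\le\eta^2. \tag{4.2}$$

*Step 2: truncated orbits.* Consider bounded sequences $Z=(z_k)_{k\ge0}$ with $z_0=0$, in the supremum norm. Put

$$\overline Z=(t_kx)_{k\ge0},\qquad\Phi^{(l)}(Z)=\big(G^{(l)}(z_k,z_{k+1})\big)_{k\ge0}.$$

The corresponding map built from $\overline G$ vanishes at $\overline Z$. Its derivative there is $(\mathcal LV)_k=H_k(v_{k+1}-J_kv_k)$, which has a bounded inverse by (4.1).

On the ball of radius $\eta$ around $\overline Z$, (4.2) gives $\|D\Phi^{(l)}-\mathcal L\|\le C\eta$, and also $\|\Phi^{(l)}(\overline Z)\|\le\eta^2$. For small $\eta$, the map $Z\mapsto Z-\mathcal L^{-1}\Phi^{(l)}(Z)$ is therefore a $\frac12$-contraction of this ball into itself. Let $Z^{(l)}$ be its fixed point. Comparing the contractions gives

$$\|Z^{(l)}-Z^{(0)}\|\le CR^3\|a_l\|/m. \tag{4.3}$$

When (4.2) fails for the index $l$, define $Z^{(l)}=\overline Z$. Then $Z^{(l)}$ is independent of $a_l$ for $l\ge1$.

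Write $Z^{(0)}=(z_k)$ and $d_k=z_{k+p}-z_k$. For all $k$ beyond a constant, $|t_{k+p}-t_k|\le\eta$. Subtracting the equations with indices $k$ and $k+p$ then gives $d_{k+1}=(J_k+O(\eta))d_k$. Hence $\|d_k\|\le Ce^{-ck}$, and $z_k$ converges geometrically to a $p$-periodic sequence.

*Step 3: the truncation is inactive.* For $\|u\|\le K$ and $u$ independent of $a_l$,

$$\mathbb P(|a_l^*u|>R/8)\le e^{-R^2/(64K^2)}\le m^{-6}.$$

So, outside an event of probability $2m^{-4}$, the numbers $|a_l^*x|$ and $|a_l^*z_k^{(l)}|$ are at most $R/8$ for all $1\le l,k\le m$. By (4.3) and (6.1),

$$|a_l^*z_k|\le\frac R8+\frac{CR^3(n+\log m)}m\le\frac R6\qquad(k\le m).$$

Each $z_k$ with $k>m$ is within $Ce^{-cm}$ of some $z_{k'}$ with $m-p<k'\le m$. Hence $|a_l^*z_k|\le R/4$ for all $l$ and $k$, and the same holds at the limit points.

It follows that $G=G^{(0)}$ near each pair $(z_k,z_{k+1})$ and near each limit pair. By (4.2), $\nabla^2f(z_k)=\partial_{z'}G=H_k+O(\eta)$ is invertible, so $z_{k+1}=N(z_k)$. Implicit differentiation gives $DN(z_k)=J_k+O(\eta)$. These estimates pass to the limit points, which therefore form an attracting cycle of $N$ by the perturbed form of (4.1). Its period is exactly $p$ once $2\eta$ is smaller than the distances between distinct points of the scalar cycle. ∎

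**4.2. The main Theorem.** Let $\mathcal S$ be the set of $\beta\in(\frac12,2)$ that are stable with limit $1$. For $p\ge2$, let $\mathcal C_p$ be the set of $\beta\in(\frac12,2)$ that are stable of period $p$.

**Theorem 4.1.** The sets $\mathcal S$ and $\mathcal C_p$ are open and do not depend on $n$ or $x$. There are increasing points $\beta_p\in\mathcal C_p$, $p\ge2$, with $2-\beta_p\asymp(2/3)^p$, and $\mathcal S$ meets every interval $(\beta_p,\beta_{p+1})$. Both $\mathcal S$ and $\bigcup_p\mathcal C_p$ also accumulate at $1/2$.

When $m\ge C(\beta)\,n\log n$, the iteration (2.1) from $z_0=0$ behaves as follows with probability at least $1-m^{-2}$.

1. If $0<\beta<1/2$, it converges quadratically to a strict local maximizer of $f$.
2. If $\beta\in\mathcal S$, it converges quadratically to $x$.
3. If $\beta\in\mathcal C_p$, it converges to an attracting cycle of exact period $p$, and $\|z_k-x\|\ge1/2$ for all $k$, although $x$ is the only critical point of $f$.

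*Proof.* The statements about the sets follow from Lemma 4.1. For the rest, apply Lemma 4.3 with a small $\eta$, together with Lemma 4.2 when $\beta>1/2$.

In cases 1 and 2 the limit is a fixed point of $N$ with invertible Hessian. It is thus a nondegenerate critical point, near which the Newton method converges quadratically. In case 1 its Hessian is within $C\eta$ of $H(t_+)\prec0$. In case 2 it equals $x$ by Lemma 4.2.

In case 3 only the distance bound remains. If some $t_k>\omega$, then $t_{k+1}\ge1$ by (2.5), and the scalar orbit converges to $1$. Hence $t_k\le\omega<1/2$ for all $k$, and it suffices to take $\eta\le\frac12-\omega$. ∎

**Example 4.1.** For $\beta=2/3$ the scalar orbit is $0,-\frac12,1,1,\dots$, and $H$ is invertible along it. So $2/3\in\mathcal S$. The number $\beta_2\approx0.7222$ is the root of $4\beta^2=(2-\beta)^3$ in $(0,2)$. For this slightly stronger reference, the iterates alternate forever between a neighborhood of $0$ and a neighborhood of $t_1x$, where $t_1\approx-0.565$.

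**4.3. The Newton Method with Re-sampling.** Algorithm 1 of [5] performs $T$ steps of (2.1) from zero and uses an independent block of measurements in each step.

**Theorem 4.2.** Let $\beta$ be stable and let $\eta>0$ be small. Suppose each block contains at least $Cn\log n$ Gaussian measurements, or at least $C\log^3n$ admissible CDPs, where $C=C(\beta,\eta)$. Then with probability at least $1-Tn^{-2}$,

$$\|z_k-t_kx\|\le\eta\qquad(0\le k\le T).$$

If the scalar limit is $1$, then on the same event $\|z_k-x\|\le2^{-2^{k-k_0}}$ for $k_0\le k\le T$, where $k_0$ depends only on $\beta$.

In particular, for every $\beta>2$ the algorithm reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps in both models, and $2$ cannot be replaced by a smaller number.

*Proof.* Condition on the earlier blocks, and write $z_k=x+\|z_k-x\|u$ with $\|u\|=1$. Apply Lemma 6.3 to the new block, with $\epsilon=\eta^2$, at the four points $z_k$, $x$ and $x\pm u$.

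As long as $\Delta_k=z_k-t_kx$ has norm at most $\eta$, Taylor's formula for the Newton map of $F$ gives $\Delta_{k+1}=J_k\Delta_k+O(\eta^2)$. By (4.1) and induction, $\|\Delta_k\|\le C\eta^2\le\eta$ for all $k\le T$.

By (2.2), the bounds on the Hessians at $x$ and $x\pm u$ imply $\|\widehat T_x(u)\|+\|\widehat B(u)\|\le C$. So (2.4) gives $\|z_{k+1}-x\|\le C_1\|z_k-x\|^2$, with $C_1=C_1(\beta)\ge1$. If $t_k\to1$, take $\eta\le1/(4C_1)$ and choose $k_0$ with $|t_{k_0}-1|\le1/(4C_1)$. Then $C_1\|z_{k_0}-x\|\le1/2$, and the stated rate follows.

Finally, at the parameters $\beta_p\uparrow2$ all $t_k\le0$, so the iterates stay at distance at least $1-\eta$ from $x$. ∎

## 5. CONCLUSIONS

For Gaussian measurements, any reference with $|b|^2>2\|x\|^2$ makes the undamped Newton method converge from every initial point. Below this level, increasing the reference can turn exact recovery into a periodic orbit, even though the loss has no spurious critical point.

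Our constants depend on $\beta$, and we have not estimated the widths of the periodic intervals. We make no claim about the iteration from zero at parameters that are not stable, including $1/2$ and $2$. For coded diffraction patterns our proof needs re-sampling, and we leave open whether Theorem 3.1 holds in that model.

## 6. APPENDIX

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $A$ be the matrix with rows $a_j^*$. For $U=(u_1,\dots,u_6)\in(\mathbb C^n)^6$ put $W_j=(a_j^*u_1,\dots,a_j^*u_6)$. For a real polynomial $Q$ on $\mathbb C^6=\mathbb R^{12}$, let $|Q|_1$ be the sum of the absolute values of its coefficients. Note that

$$\sup_{n\ge2,\ m\ge Cn\log n}\frac{(n+\log m)\log m}m\longrightarrow0\qquad\text{as }C\to\infty. \tag{6.1}$$

**Lemma 6.1.** Let $K,R_0\ge1$ and $\epsilon>0$, and put $R=R_0\sqrt{\log m}$. There are constants $\Lambda\ge1$ and $C$ such that, when $m\ge Cn\log n$, we have $R\ge2\Lambda$ and the following holds with probability at least $1-m^{-3}$.

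First, $\|A\|^2\le C'm$ and $\max_j\|a_j\|^2\le C'(n+\log m)$, with $C'$ absolute. Second, for all $U$ with $\max_i\|u_i\|\le K$ and all $Q$ of degree at most four,

$$\Big|\frac1m\sum_j\chi(|W_j|/\Lambda)\,Q(W_j)-\mathbb EQ(W_1)\Big|\le\epsilon|Q|_1, \tag{6.2}$$

$$\frac1m\sum_{j:\,|W_j|>\Lambda}\min(|W_j|,R)^2\,|W_j|^2\le\epsilon. \tag{6.3}$$

Consequently, suppose $\widetilde Q=Q$ on $\{|w|\le2\Lambda\}$, and $|\widetilde Q(W_j)|\le K'\min(|W_j|,R)^2|W_j|^2$ whenever $|W_j|>\Lambda$. Then

$$\Big|\frac1m\sum_j\widetilde Q(W_j)-\mathbb EQ(W_1)\Big|\le(|Q|_1+K')\,\epsilon. \tag{6.4}$$

*Proof.* An $s\times n$ complex Gaussian matrix has norm at most $C(\sqrt s+\sqrt n+u)$ with probability at least $1-4e^{-u^2}$. This is [15, Theorem 4.4.5] applied to the real and imaginary parts. Take $u^2=s\log(em/s)+6\log m$ and a union bound over all sets of rows. With probability at least $1-4m^{-5}$, every nonempty $S\subset\{1,\dots,m\}$ and every $v$ satisfy

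$$\sum_{j\in S}|a_j^*v|^2\le C\big(n+\log m+|S|\log(em/|S|)\big)\|v\|^2. \tag{6.5}$$

This gives the first two bounds.

Put $\gamma=(n+\log m)/m$. For $\ell>0$, let

$$S_\ell=\{j:|W_j|^2>\ell\},\qquad\pi_\ell=\frac{|S_\ell|}m,\qquad\Sigma(\ell)=\frac1m\sum_{j\in S_\ell}|W_j|^2.$$

By (6.5), $\ell\pi_\ell\le\Sigma(\ell)\le C(\gamma+\pi_\ell^{3/4})$. So either $\pi_\ell^{3/4}\le\gamma$ or $\pi_\ell^{1/4}\le2C/\ell$. In both cases $\Sigma(\ell)\le C(\gamma+\ell^{-3})$. The left side of (6.3) equals

$$\Lambda^2\Sigma(\Lambda^2)+\int_{\Lambda^2}^{R^2}\Sigma(\ell)\,d\ell\le C(\gamma R^2+\Lambda^{-4}).$$

By (6.1), this is at most $\epsilon$ when $\Lambda$ and the sampling constant are large.

For (6.2) it suffices to treat the finitely many monomials $Q$. For large $\Lambda$, the cutoff changes the expectation by at most $\epsilon/4$, uniformly in $U$. The function $\chi(|w|/\Lambda)Q(w)$ is bounded and Lipschitz. Since $\|A\|^2\le C'm$, its empirical mean and its expectation are Lipschitz in $U$, with constants independent of $n$ and $m$. It is therefore enough to bound their difference by $\epsilon/4$ on a net of cardinality $e^{C_2n}$, where $C_2=C_2(K,\Lambda,\epsilon)$. By Hoeffding's inequality this fails with probability at most $Ce^{C_2n-cm}$, which is at most $m^{-4}$ for a large sampling constant.

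Finally, $\widetilde Q=\chi(|\cdot|/\Lambda)Q+(1-\chi(|\cdot|/\Lambda))\widetilde Q$, so (6.2) and (6.3) imply (6.4). ∎

**Lemma 6.2.** When $m\ge C(\epsilon,\beta)\,n\log n$, the event $\mathcal E_\epsilon$ has probability at least $1-2m^{-3}$.

*Proof.* Apply Lemma 6.1 with $K=1$, $R_0=3$ and a small tolerance $\epsilon'$. Outside a further event of probability $m^{-8}$, all $|a_j^*x|\le R$. By homogeneity it suffices to consider unit vectors $h,v,v'$ and a unit vector $u\in\mathbb Cx$. Take $U=(x,h,v,v',u,0)$.

The summands of $\nabla f(o)\cdot v$, $\nabla^2f(o)[v,v]$ and $\widehat B(h)[u,u]$ are polynomials of degree at most four in $W_j$. They are bounded by $C(1+|a_j^*x|^2)(1+|W_j|^2)$, and $|a_j^*x|\le\min(|W_j|,R)$. So (6.4) applies with $\widetilde Q=Q$. Since $B(h)\succeq I$, this proves (E1) and the last part of (E2).

The summands of $\widehat B(h)[v,v]$ are nonnegative, so (6.2) gives the lower bound in (E2). The upper bound follows from $\widehat B(h)[v,v]\le\frac3{2m}\|A\|^4$.

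The summands of $\widehat T_o(h)[v,v']$ are polynomials of degree at most four, bounded by $C(1+|a_j^*x|)\,|a_j^*v'|\,|a_j^*h|\,|a_j^*v|$. Use (6.2) for the truncated part. For the remainder, use the Cauchy–Schwarz inequality and (6.3). This gives

$$|(\widehat T_o(h)-T_o(h))[v,v']|\le C\epsilon'+C\sqrt{\epsilon'}\Big(\frac1m\sum_j|a_j^*h|^2|a_j^*v|^2\Big)^{1/2}\le C\sqrt{\epsilon'}\,\widehat B(h)[v,v]^{1/2},$$

where we used $\widehat B(h)[v,v]\ge1/2$. This is (E3). ∎

**Lemma 6.3.** Fix $K\ge1$, $\epsilon>0$ and a vector $z$ with $\|z\|\le K$. Suppose $m\ge Cn\log n$ in the Gaussian model, or $L\ge C\log^3n$ in the admissible CDPs model. Then with probability at least $1-1/(4n^2)$,

$$\|\nabla f(z)-\nabla F(z)\|+\|\nabla^2f(z)-\nabla^2F(z)\|\le\epsilon.$$

*Proof.* In the Gaussian model take $R_0=3K$. With probability at least $1-2m^{-8}$, all $|a_j^*x|$ and $|a_j^*z|$ are at most $R$. Then (6.4) applies to $\nabla f(z)\cdot v$ and $\nabla^2f(z)[v,v]$, uniformly over unit vectors $v$.

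In the CDPs model, $f$ is the average of $L$ independent losses $f_l$, one for each mask, with mean $F$. Put $X_l=1+\max_k(|a_{l,k}^*z|^2+|a_{l,k}^*x|^2)$. Since $\frac1n\sum_ka_{l,k}a_{l,k}^*=D_lD_l^*\preceq6I$,

$$\|\nabla f_l(z)\|+\|\nabla^2f_l(z)\|\le CX_l.$$

Hoeffding's inequality gives $\mathbb P(X_l>C(\log n+s))\le e^{-s}$ for $s\ge1$. Replace the $l$-th term by zero when $X_l>C_3\log(nL)$, with $C_3$ large. With probability at least $1-1/(8n^2)$ this changes no term, and it changes the means by at most $C/L$.

For independent centered symmetric $d\times d$ matrices $Y_l$ of norm at most $s$, the matrix Hoeffding inequality [14, Theorem 1.3] gives

$$\mathbb P\Big(\Big\|\sum_{l=1}^LY_l\Big\|\ge u\Big)\le2d\,e^{-u^2/(8Ls^2)}.$$

Apply it to the centered truncated Hessians, and to the symmetric dilations of the centered truncated gradients. The failure probability is at most $Cn\exp(-c\epsilon^2L/\log^2(nL))$. This is at most $1/(8n^2)$ when $L\ge C\log^3n$ with $C$ large. ∎
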